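# Counting the atoms: where self-regularization ends for the Gaussian NPMLE

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture may use as many components as there are observations, yet in low dimension it uses very few. Polyanskiy and Wu conjectured that this *self-regularization* persists as long as the dimension is not too large. In this paper, we determine how it degrades and where it ends. For $n$ observations from a finite Gaussian mixture in dimension $d\sim\alpha\log n$, with $0<\alpha<2$, we prove that the NPMLE has $n^{\gamma(\alpha)+o(1)}$ atoms, where $\gamma(\alpha)=\frac\alpha2\log\frac{2e}{\alpha}$. For $\alpha>2$ it has $(1-o(1))n$ atoms. Both lower bounds hold for every mixing distribution supported in a ball of radius $O(\sqrt{\log n})$. The results concern the exact estimator, with no constraint, grid or reweighting. The upper bound combines a duality gap estimate, Stein's identity, and a new Poincaré inequality for exponential sums under the empirical measure.

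## 1 Introduction

Since Kiefer and Wolfowitz (1956), maximizing a mixture likelihood over all mixing distributions has been a standard tool for density estimation, clustering and empirical Bayes denoising. The problem is convex, has no tuning parameter, and enjoys nearly parametric risk bounds in fixed dimension (Saha and Guntuboyina, 2020; Soloff et al., 2021).

The size of the fitted model is harder to understand. Convex geometry provides a solution with at most $n$ atoms (Lindsay, 1983). On the real line, Polyanskiy and Wu (2020) improved this to $O(\log n)$ for subgaussian data. They conjectured a bound $(\log n)^{C(d)}$ in $\mathbb R^d$ "when the dimension $d$ is not too big", and also raised the question of lower bounds for data from a finite mixture. Their deterministic bound does not extend to $d\ge2$, where bounded data can produce arbitrarily many atoms (Polyanskiy and Sellke, 2025). Recent progress has taken two forms.

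- One can restrict the parameter space. For the NPMLE confined to a fixed hypercube, Han, Shen and Wu (2026) obtain $O((\log n/\log\log n)^d)$ atoms.
- One can perturb the objective. Jiang (2026) obtains polylogarithmically many atoms after randomly reweighting the likelihood.

Bounds of this form do not say how large $d$ may be. Even with constant one, $(\log n/\log\log n)^d$ exceeds $n$ once $d$ is a large enough multiple of $\log n/\log\log n$.

Our first contribution is the exact growth exponent of the number of atoms in logarithmic dimension. For a finite mixture and $d\le 2\log n$, this number is
$$\Big(\frac{2e\log n}{d}\Big)^{d/2}n^{o(1)},$$
and the number of atoms per observation jumps from $0$ to $1$ at $d=2\log n$. Our second contribution is a way to bound the number of atoms by the degrees of freedom of the fit, losing only a factor $n^{o(1)}$. A risk bound alone cannot do this, because atoms of tiny mass have almost no effect on the fitted density.

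Section 2 presents the two general inequalities we rely on. Section 3 states the main theorem and proves it from two propositions, whose proofs are in the Appendix.

### 1.1 Model and notation

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, let $Z\sim\varphi$, and let $B_r$ be the centered Euclidean ball of radius $r$. For a probability measure $\pi$, set
$$e_\theta(x)=e^{\theta\cdot x-|\theta|^2/2},\qquad q_\pi=\int e_\theta\,d\pi(\theta),\qquad p_\pi=\pi*\varphi=q_\pi\varphi .$$
We observe $X_1,\dots,X_n$ i.i.d. from $p_*=p_{\pi_*}$. The NPMLE is
$$\hat\pi\in\arg\max_\pi\sum_{i=1}^n\log p_\pi(X_i),$$
where $\pi$ ranges over all probability measures on $\mathbb R^d$. Its number of atoms is $\hat k$. We write $\hat q=q_{\hat\pi}$, $q_*=q_{\pi_*}$, and
$$f=\hat q/q_*,\qquad f_\theta=e_\theta/q_* .$$
Averages under $p_*$ and under the empirical measure are denoted by $P$ and $P_n$. Thus $P[hf_\theta]=\mathbb E\,h(\theta+Z)$.

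Fix constants $A\ge2$, $K\ge1$ and $\eta\in(0,1)$, and put $\ell=\log n$. We always assume that $1\le d\le A\ell$, that $\pi_*$ is supported in $B_{A\sqrt\ell}$, and that $n$ is large. We call $\pi_*$ **finite** if it has at most $K$ atoms $\mu_j$, of norm at most $A$ and mutual distance at least $1/A$. Its weights are arbitrary.

Set
$$R=2(A+7)\sqrt\ell,\qquad \Lambda=\exp(\sqrt\ell\,\log\ell)=n^{o(1)} .$$
Since $\mathbb P(|Z|>R/2)\le n^{-24}$, all observations lie in $B_R$ with probability at least $1-n^{-23}$. Constants $c,C>0$ depend only on $A,K,\eta$. Both $u\lesssim w$ and $u=\tilde O(w)$ mean $|u|\le\Lambda^Cw$. This notation absorbs powers of $\ell$ and $d$, as well as factors $e^{CR}$.

### 1.2 Optimality conditions

We use the following known facts. A maximizer with at most $n$ atoms exists, every maximizer is supported in the convex hull of the data, and
$$P_n[e_\theta/\hat q]\le1\quad\text{for all }\theta,\quad\text{with equality at the atoms of }\hat\pi \tag{1}$$
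(Soloff et al., 2021, Lemma 1 and Corollary 3). For every $n$ and $d$, the maximizer is unique for Lebesgue-almost every dataset (Wang, 2026, Theorem 1). Hence $\hat k$ is well defined and at most $n$, almost surely.

## 2 Gaps and degrees of freedom

### 2.1 Locating the fitted values

Let $\psi(t)=t-1-\log t\ge0$. For any function $b$ that is positive at the observations,
$$P_n\psi(bf)\le P_n\psi(b)+P_n[b(f-1)]. \tag{2}$$
Indeed, $\psi(bf)-\psi(b)=b(f-1)-\log f$, and $P_n\log f\ge0$ by optimality.

**Remark 1.** The right side of (2) is at most $\sup_\theta P_n[bf_\theta]-1-P_n\log b$, the duality gap of the pair $(\pi_*,b)$. A small gap therefore confines the fitted values to a known region. Fercoq, Gramfort and Salmon (2015) use this principle to locate the dual optimum of the Lasso.

### 2.2 Curvature of the optimal likelihood

For $\mathbf x=(x_1,\dots,x_n)$, let $\Psi(\mathbf x)=\sup_\pi\sum_i\log q_\pi(x_i)$. Each $\log q_\pi$ is convex, so $\Psi$ is convex, with $0\le\Psi\le|\mathbf x|^2/2$. By Alexandrov's theorem, $\Psi$ has a second-order expansion almost everywhere. At such a dataset, define
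$$\mathrm{df}=\Delta\Psi(\mathbf x)-\sum_i\Delta\log\hat q(x_i).$$
This is the part of the divergence of the fitted posterior means that comes from refitting $\hat\pi$.

Let $E$ be the span of the functions $e_\theta$ over the atoms $\theta$ of $\hat\pi$. It has dimension $\hat k$ and is closed under differentiation. For $g\in E$, put
$$\|g\|^2=\sum_i(g/\hat q)(x_i)^2,\qquad Jg=\big(\nabla(g/\hat q)(x_i)\big)_{i\le n}\in\mathbb R^{nd}.$$
Finally, let $\mathcal Lu=\Delta u+\nabla\log p_*\cdot\nabla u$.

**Proposition 1.** *Almost surely, $\|\cdot\|$ is a norm on $E$, and the Hilbert–Schmidt norm of $J$ satisfies $\|J\|_{\rm HS}^2\le\mathrm{df}$. Moreover,*
$$\mathbb E\,\mathrm{df}\le-n\,\mathbb E\,P_n[\mathcal L\log f]. \tag{3}$$

*Proof.* Take $g=\sum_ja_je_{\theta_j}\in E$ and $\mathbf h\in\mathbb R^{nd}$. For small $|t|$, the measure $\hat\pi+t\sum_ja_j\delta_{\theta_j}$ is nonnegative. Normalizing it and using $\log(1+y)\le y$ gives
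$$\Psi(\mathbf x+t\mathbf h)\ge\sum_i\log(\hat q+tg)(x_i+th_i)-nt\sum_ja_j .$$
By (1), $\sum_i(g/\hat q)(x_i)=n\sum_ja_j$. Comparing expansions at $t=0$ shows that $\nabla\Psi=(\nabla\log\hat q(x_i))_i$ and
$$\mathbf h^\top\nabla^2\Psi\,\mathbf h-\sum_ih_i^\top\nabla^2\log\hat q(x_i)\,h_i\ \ge\ 2\langle\mathbf h,Jg\rangle-\|g\|^2 . \tag{4}$$

If $\|g\|=0$, applying (4) to all multiples of $g$ gives $Jg=0$. Then $\|\partial_ag\|=0$ for every coordinate $a$. By induction all derivatives of $g$ vanish at $x_1$, so $g=0$. We may now take $g=J^*\mathbf h$ in (4). Summing over an orthonormal basis of vectors $\mathbf h$ gives $\|J\|_{\rm HS}^2\le\mathrm{df}$.

The distributional Laplacian of $\Psi$ is a nonnegative measure, whose absolutely continuous part is the pointwise Laplacian. Integrating by parts against $\prod_ip_*(x_i)$ therefore gives
$$\mathbb E\,\Delta\Psi\le-\mathbb E\sum_i\nabla\log p_*(X_i)\cdot\nabla\log\hat q(X_i).$$
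Thus $\mathbb E\,\mathrm{df}\le-n\mathbb EP_n[\mathcal L\log\hat q]$. Since $P[\mathcal L\log q_*]=0$, this is (3). ∎

**Remark 2.** Stein's identity relates degrees of freedom to model size in shape-restricted regression (Meyer and Woodroofe, 2000) and for the Lasso (Zou et al., 2007). There the relevant Jacobian is a projection, so its trace is a dimension. Here $J$ can have very small singular values, and relating $\|J\|_{\rm HS}^2$ to $\hat k$ is the main difficulty.

## 3 New results on the number of atoms

### 3.1 The exponent and the threshold

The count is governed by
$$N=\int_{\mathbb R^d}\min\{n\varphi(x),\varphi(0)\}\,dx=n\,\mathbb E\min\{1,e^{|Z|^2/2}/n\}\in[1,n].$$
For $d\le2\ell$,
$$c\,d^{-1/2}(2e\ell/d)^{d/2}\le N\le(2e\ell/d)^{d/2}. \tag{5}$$
For the lower bound, integrate over $B_{\sqrt{2\ell}}$, which gives $\ell^{d/2}/\Gamma(d/2+1)$. For the upper bound, use $\min(1,y)\le y^s$ with $s=1-d/(2\ell)$. For $d\ge2\ell$, we have $N\ge n\mathbb P(|Z|^2\ge d)\ge cn$.

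**Theorem 1.** *The following statements hold with probability tending to one, uniformly over the $d$ and $\pi_*$ allowed in Section 1.1.*

1. *For every $\pi_*$, $\ \hat k\ge cN/(\log n)^3$.*
2. *If $d\ge(2+\eta)\log n$, then for every $\pi_*$, $\ \hat k=(1-o(1))n$.*
3. *If $d\le(2-\eta)\log n$ and $\pi_*$ is finite, then $\hat k\le N\exp\big(C\sqrt{\log n}\,\log\log n\big)$.*

Combining the theorem with (5) and $\hat k\le n$ gives the exponent.

**Corollary 1.** *If $\pi_*$ is finite and $d/\log n\to\alpha\in[0,\infty)$, then in probability*
$$\frac{\log\hat k}{\log n}\longrightarrow\gamma(\alpha)=\begin{cases}0,&\alpha=0,\\ \frac\alpha2\log\frac{2e}\alpha,&0<\alpha\le2,\\ 1,&\alpha\ge2.\end{cases}$$
*Moreover, $\hat k/n\to0$ for $\alpha<2$, and $\hat k/n\to1$ for $\alpha>2$.*

**Example 1.** A sample from a single standard Gaussian in dimension $d\sim\log n$ is fitted with $n^{0.846\ldots+o(1)}$ components. By part 1, no admissible mixing distribution gives a smaller exponent.

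### 3.2 Lower bounds: isolated observations

Both proofs take place on the event that the data, and hence the atoms, lie in $B_R$.

*Proof of Theorem 1, part 1.* We may assume $N\ge\ell^3$. Let $\lambda=e^{-3}\varphi(0)/n$ and $S=\{p_*>\lambda\}$, so that $S\subset B_R$. We first show that many observations fall outside $S$.

Consider a ray from the origin that meets $S$, and let $t_0\le R$ be the supremum of the radii at which it does. Since $|\nabla\log p_*|\le2R$ on $B_{R+1}$, we have $e^{-2}\lambda\le p_*\le\lambda$ at radii in $[t_0,t_0+1/R]$. Polar coordinates then give $P(S^c)\ge e^{-2}R^{-2}\lambda\operatorname{vol}(S)$. By concavity of $\min(\cdot,\lambda)$,
$$e^{-3}N/n\le\int\min(\varphi,\lambda)\le\int\min(p_*,\lambda)=P(S^c)+\lambda\operatorname{vol}(S)\le C\ell\,P(S^c).$$
Hence the set $I=\{i:X_i\notin S\}$ has size $t\ge cN/\ell$ with probability tending to one. The measure $(1-t/n)\pi_*+n^{-1}\sum_{i\in I}\delta_{X_i}$ then shows that
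$$nP_n\log f\ge3t+(n-t)\log(1-t/n)\ge2t. \tag{6}$$

Next, take any $k$-atomic $\pi$ on $B_R$, with $k\le n$. Move its atoms to a $1/(nR)$-net of $B_R$, round its weights up to multiples of $n^{-2}$, and renormalize. This produces one of $e^{Ckd\ell}$ fixed measures $\pi'$, with $q_\pi\le e^{3/n}q_{\pi'}$ on $B_R$. Each ratio $\prod_i(p_{\pi'}/p_*)(X_i)$ has mean one. Markov's inequality and a union bound over $\pi'$ and $k$ give $nP_n\log f\le C\hat kd\ell$ with probability tending to one. Comparing with (6) proves the claim. ∎

*Proof of Theorem 1, part 2.* Let $T=\{p_*\le\varphi(0)/(n\ell)\}$. For every $\mu$, the ratio $p_*(\mu+Z)/\varphi(Z)$ has mean one. Therefore
$$P(T^c)\le\ell^{-1}+\mathbb P\big(\varphi(Z)>\varphi(0)/(n\ell^2)\big)=o(1).$$
Put
$$Y_i(\theta)=\min\{\ell^{-4},e^{-|X_i-\theta|^2/2}\}\,\mathbf 1_T(X_i).$$
By the definition of $T$, $\sum_i\mathbb EY_i(\theta)\le1/\ell$. Apply Bernstein's inequality with failure probability $e^{-\ell^3}$ on an $n^{-2}$-net of $B_R$, which has $e^{O(\ell^2)}$ points. This gives $\sup_{\theta\in B_R}\sum_iY_i(\theta)\le C/\ell$.

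Taking $\theta=X_i$ in (1) shows that $\int e^{-|X_i-\theta|^2/2}d\hat\pi(\theta)\ge1/n$. So if $X_i\in T$ has no atom within distance $r=\sqrt{8\log\ell}$, then $\int Y_i\,d\hat\pi\ge1/n$. At most $Cn/\ell$ indices are of this kind. Finally,
$$\mathbb P(|X_1-X_2|\le2r)\le\varphi(0)\operatorname{vol}(B_{2r})=\frac{(2r^2)^{d/2}}{\Gamma(d/2+1)}=o(n^{-2}).$$
With probability tending to one, the balls of radius $r$ around the observations are thus disjoint, and all but $o(n)$ of them contain an atom. ∎

### 3.3 Upper bound: from degrees of freedom to atoms

The first ingredient is statistical.

**Proposition 2.** *Suppose that $\pi_*$ is finite and $d\le(2-\eta)\ell$. With probability tending to one,*
$$\mathrm{df}\lesssim N\qquad\text{and}\qquad\sum_i|\nabla\log f(X_i)|^2\lesssim N .$$

The proof applies (2) with a weight $b$ that discounts distant observations, and then uses (3). It is given in Appendix A.1.

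The second ingredient does not involve the likelihood. In $L^2(\varphi)$, the Gaussian Poincaré inequality shows that the gradient has squared Hilbert–Schmidt norm at least $k-1$ on any $k$-dimensional space. We need a version for the empirical measure. It must hold uniformly over spaces of exponentials, whose frequencies may depend on the data and may nearly coincide.

**Proposition 3.** *There is a constant $C_0$ such that the following holds with probability tending to one. Let $\Lambda^{C_0}\le k\le n/\ell^3$, let $\theta_1,\dots,\theta_k\in B_{2R}$ be distinct, and let $w_1,\dots,w_n\in[e^{-3R^2},e^{3R^2}]$. Suppose that $\|g\|^2=\sum_iw_i^2g(X_i)^2$ defines a norm on $F=\operatorname{span}\{e^{\theta_j\cdot x}\}$. Then, as operators on $(F,\|\cdot\|)$,*
$$\max_{a\le d}\|\partial_a\|_{\rm HS}^2\ge k\,\Lambda^{-C_0}.$$

The proof finds a high-order derivative that is bounded below on a large subspace, and then takes roots. It is given in Appendix A.2.

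*Proof of Theorem 1, part 3.* Choose coordinates in which all the $\mu_j$ vanish beyond the first $K$ coordinates, and work on the events of Propositions 1–3. Let $\rho^2=\Lambda^{-C_0}/2$. Partition $B_R$ according to a grid of side $\rho$ in the first $\min(K,d)$ coordinates. There are $\tilde O(1)$ cells, so it suffices to show that each contains $\tilde O(N)$ atoms.

Take $k$ atoms $\theta_1,\dots,\theta_k$ in one cell, with $\Lambda^{C_0}\le k\le n/\ell^3$, and let $E'\subset E$ be the span of their exponentials. Let $\theta^0$ be the projection of $\theta_1$ on the first $\min(K,d)$ coordinates. Consider the operators $D_a=\partial_a-\theta^0_a$ on $E'$.

Multiplication by $e^{-\theta^0\cdot x}$ turns $D_a$ into $\partial_a$. It turns the norm of $E'$ into one allowed by Proposition 3, with $w_i=e^{\theta^0\cdot X_i}/\hat q(X_i)$. Hence
$$\max_a\|D_a\|_{\rm HS}^2\ge2\rho^2k. \tag{7}$$

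For an upper bound, embed $E'$ isometrically in $\mathbb R^n$ by $g\mapsto((g/\hat q)(X_i))_i$. The product rule gives $D_a=J_a+M_a$ on $E'$. Here $J_a$ is the $a$-th coordinate block of $J$, and $M_a$ is the diagonal matrix with entries $\partial_a\log\hat q(X_i)-\theta^0_a$.

*Case $a>K$.* Both $\theta^0_a$ and $\partial_a\log q_*$ vanish. Propositions 1 and 2 give
$$\|D_a\|_{\rm HS}^2\le2\,\mathrm{df}+2\sum_i|\nabla\log f(X_i)|^2\lesssim N .$$

*Case $a\le K$.* The compression of $M_a$ to $E'$ is self-adjoint, so $\|D_a-D_a^*\|_{\rm HS}\le2\|J\|_{\rm HS}$. The eigenvalues of $D_a$ are $\theta_{j,a}-\theta^0_a\in[-\rho,\rho]$. Therefore
$$\|D_a\|_{\rm HS}^2=\operatorname{tr}(D_a^2)+\tfrac12\|D_a-D_a^*\|_{\rm HS}^2\le\rho^2k+2\,\mathrm{df}.$$

Together with (7), the two cases give $k\lesssim N$. By (5), $N\le n^{1-c}$, so the value $k=\lfloor n/\ell^3\rfloor$ is impossible. Every cell with at least $\Lambda^{C_0}$ atoms can therefore be treated in full, and has $\tilde O(N)$ atoms. The other cells satisfy the same bound because $N\ge1$. ∎

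## 4 Conclusion

For data from a finite Gaussian mixture, we have identified the polynomial order of the support size of the NPMLE throughout the logarithmic range of dimensions. The support is subpolynomial when $d=o(\log n)$, has exponent $\gamma(\alpha)<1$ when $d\sim\alpha\log n$ with $\alpha<2$, and contains one atom for almost every observation when $\alpha>2$.

Two questions remain. Our upper bound loses a factor $\Lambda^C$, so it does not give the correct power of $\log n$ in fixed dimension. For mixing distributions that are not finite, we have proved only the lower bounds.

## A Supplementary materials

### A.1 Proof of Proposition 2

Let $\kappa=\Lambda^{C_1}$, with $C_1$ to be chosen. Until it is fixed, the exponents hidden in $\lesssim$ and $\tilde O$ do not depend on $C_1$. Define
$$\varepsilon=\kappa\sqrt{N/n},\qquad y(x)=\kappa e^{|x|^2/4}/\sqrt n,\qquad a=\min(1,y),\qquad \chi=(1+y)^{-2}\,\mathbf 1_{B_{2R}},$$
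and $\bar a(\theta)=\mathbb E\,a(\theta+Z)$. By (5), $\kappa\varepsilon\le n^{-c}$ for large $n$. Directly from the definitions,
$$a/2\le1-\chi\le2a,\qquad \chi y^2\le a^2,\qquad a\ge\kappa/\sqrt n,\qquad\mathbb E\,a(Z)^2\le\varepsilon^2. \tag{8}$$
On $B_{2R}$, both $q_*$ and $1/q_*$ are $\tilde O(1)$. Hence $Pa^2\lesssim\varepsilon^2$. By Bernstein's inequality, $P_na^2\lesssim\varepsilon^2$ with probability at least $1-n^{-11}$.

**Local coordinates.** Let $U_j$ be the open ball of radius $1/(2A)$ around $\mu_j$, and let $U=\bigcup_jU_j$. Let $v$ be the vector collecting, over all $j$, the quantities
$$\hat\pi(U_j)-\pi_*(U_j)\qquad\text{and}\qquad\int_{U_j}(\theta-\mu_j)\,d\hat\pi .$$
Also put
$$\omega=\int\min\{1,\min_j|\theta-\mu_j|^2\}\,d\hat\pi,\qquad\tau=\int_{U^c}\bar a\,d\hat\pi .$$
For smooth $G$, Taylor's formula at the $\mu_j$ gives
$$\int G\,d(\hat\pi-\pi_*)=\int_{U^c}G\,d\hat\pi+\tilde O\big(\|G\|_{C^2(U)}(|v|+\omega)\big). \tag{9}$$

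**Step 1: fluctuations.** Let $h(x,\theta)$ be a deterministic polynomial in $\theta$ of bounded degree, whose coefficients are $\tilde O(1)$ for $x\in B_{2R}$. Set $G_h(\theta)=(P_n-P)[\chi\,h(\cdot,\theta)f_\theta]$. We claim that, with probability at least $1-n^{-12}$,
$$\Big|\int G_h\,d(\hat\pi-\pi_*)\Big|\lesssim\kappa^{-1}(\varepsilon|v|+\varepsilon\omega+\tau). \tag{10}$$

Take $x\in B_{2R}$ and $\theta\in B_R$. The function $a$ is at least $a(x)$ on the half-space $\{z:z\cdot x\ge|x|^2\}$, which lies within distance $|x-\theta|$ of $\theta$. The Gaussian tail lower bound gives
$$a(x)e^{-|x-\theta|^2/2}\lesssim\bar a(\theta).$$
Since $e_\theta(x)=n\kappa^{-2}y(x)^2e^{-|x-\theta|^2/2}$, the summand $Y=\chi hf_\theta$ satisfies
$$|Y(x)|\lesssim n\kappa^{-2}a(x)\bar a(\theta),\qquad PY^2\lesssim n\kappa^{-2}\bar a(\theta)\,P[af_\theta]=n\kappa^{-2}\bar a(\theta)^2 .$$
Bernstein's inequality gives $|G_h(\theta)|\lesssim\bar a(\theta)/\kappa$, with failure probability $e^{-\ell^3}$.

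For $\theta\in U$, the summand and its first two $\theta$-derivatives are $\tilde O(1)$. Hoeffding's inequality bounds $G_h$ and these derivatives by $\tilde O(n^{-1/2})\lesssim\varepsilon/\kappa$, with the same failure probability.

All the functions involved are $n^C$-Lipschitz in $\theta$, and $\bar a/\kappa\ge n^{-1/2}$. A net of size $e^{O(\ell^2)}$ thus makes both bounds uniform. Now (9) gives (10).

We shall use (10) for $O(d)$ functions $h$. From now on we work on an event of probability at least $1-n^{-10}$ on which all these bounds hold, $P_na^2\lesssim\varepsilon^2$, and the data lie in $B_R$.

**Step 2: the gap.** For a polynomial $Q$, write $Q^\circ=e^{-\Delta/2}Q$, so that $\mathbb E\,Q^\circ(\theta+Z)=Q(\theta)$. Suppose that $Q$ has bounded degree and coefficients $\tilde O(1)$. Then
$$|\mathbb E[((1-\chi)Q^\circ)(\theta+Z)]|\lesssim\bar a(\theta)\qquad\text{for }\theta\in B_R .$$
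On $B_{2R}$ this follows from (8), and the complement contributes $\tilde O(n^{-10})$. By Cauchy–Schwarz and (8), $\bar a\lesssim\varepsilon$ on $U$. Hence
$$P[\chi Q^\circ(f-1)]=\int Q\,d(\hat\pi-\pi_*)+\tilde O(\varepsilon+\tau). \tag{11}$$

Let $W(\theta)=\prod_j|\theta-\mu_j|^2$, so that $\int W\,d(\hat\pi-\pi_*)\ge c\omega$. Choose
$$b=\chi\,(1-\kappa\varepsilon W^\circ).$$
On $B_{2R}$ we have $\chi/2\le b\le3\chi/2$, $|b-1|\lesssim a+\kappa\varepsilon$, and $|\log b|\lesssim1$. Therefore
$$P_n\psi(b)\lesssim\kappa^2\varepsilon^2,\qquad P_n|b-1|\lesssim\kappa\varepsilon .$$

The function $G(\theta)=\mathbb E(1-\chi)(\theta+Z)=\mathbb E[((1-\chi)e_\theta)(Z)]$ is at least $\bar a/2$. By Cauchy–Schwarz, $\|G\|_{C^2(U)}\lesssim\varepsilon$. Applying (9) to $G$ and (11) to $W$ gives
$$P[b(f-1)]\le-\tau/2-c\kappa\varepsilon\omega+\tilde O\big(\varepsilon|v|+\varepsilon\omega+\kappa\varepsilon^2+\kappa\varepsilon\tau\big).$$
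Put $H=P_n\psi(bf)$. Combine the last display with (2), and with (10) for $h=1-\kappa\varepsilon W^\circ$. If $C_1$ is large enough, the error terms in $\omega$ and $\tau$ are absorbed, and
$$H+\tau+\kappa\varepsilon\omega\lesssim\kappa^2\varepsilon^2+\varepsilon|v|. \tag{12}$$

It remains to bound $v$. A polynomial of the form $Q=(\text{affine})\cdot\prod_{l\ne j}|\theta-\mu_l|^2$ can have any prescribed value and gradient at $\mu_j$, while both vanish at the other centers. Each coordinate of $v$ therefore equals $\int Q\,d(\hat\pi-\pi_*)+\tilde O(\omega)$ for one such $Q$, with coefficients $\tilde O(1)$. By (11), and (10) with $h=Q^\circ$,
$$|v|\lesssim\omega+\tau+\varepsilon+\varepsilon|v|+P_n[\chi|f-1|].$$
We have $\chi|f-1|\le2|bf-1|+2|b-1|$ and $|t-1|\le C(\sqrt{\psi(t)}+\psi(t))$. Since $\varepsilon\le n^{-c}$, it follows that
$$|v|\lesssim\omega+\tau+\kappa\varepsilon+\sqrt H+H .$$

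Insert this in (12). The term $\varepsilon\omega$ is absorbed when $C_1$ is large. The terms $\varepsilon\tau$ and $\varepsilon H$ are absorbed because $\varepsilon\le n^{-c}$, and $\varepsilon\sqrt H$ is handled by Young's inequality. We now fix $C_1$ and let $\lesssim$ absorb $\kappa$. This gives
$$H+\tau\lesssim\varepsilon^2,\qquad\omega+|v|\lesssim\varepsilon,\qquad n\varepsilon^2\lesssim N. \tag{13}$$

**Step 3: derivatives.** Let $f_{\rm out}=\int_{U^c}f_\theta\,d\hat\pi\ge0$. Apply (9) to $\theta\mapsto f_\theta(x)$ and to its first two $x$-derivatives, which are $\tilde O(f_\theta(x))$. By (13), on $B_{2R}$,
$$f-1=f_{\rm out}+\tilde O(\varepsilon),\qquad|\nabla f|+|\mathcal Lf|\lesssim\varepsilon+f_{\rm out}\lesssim\varepsilon+|f-1|. \tag{14}$$
The gradient and Hessian of $\log q_\pi$ are a posterior mean and covariance. So, for any dataset,
$$|\nabla\log f(X_i)|^2+|\mathcal L\log f(X_i)|\le C\big(1+\max_j|X_j|\big)^2. \tag{15}$$

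Let $\zeta=\min(1,|f-1|)$. Since $\zeta^2\le C(\psi(bf)+(b-1)^2)$, we have $P_n\zeta^2\lesssim\varepsilon^2$. Use (14) where $\zeta\le1/2$ and (15) elsewhere. This gives $|\nabla\log f|\lesssim\varepsilon+\zeta$ at the observations, which proves the second claim of the proposition.

We next show that, at the observations,
$$|\mathcal L\log f-\chi\mathcal Lf|\lesssim\varepsilon^2+\zeta^2+a^2+\psi(bf). \tag{16}$$
If $\zeta\le1/2$, the difference equals $(1/f-\chi)\mathcal Lf-|\nabla f|^2/f^2$. Since $|1/f-\chi|\le2\zeta+2a$, (14) applies. If $\zeta>1/2$, use (15) together with $\chi|\mathcal Lf|\lesssim1+bf\lesssim1+\psi(bf)$. The empirical mean of the right side of (16) is $\tilde O(\varepsilon^2)$.

For the linear term, note that $\mathcal Lf=\int\mathcal Lf_\theta\,d(\hat\pi-\pi_*)$. The function $h=\mathcal Lf_\theta/f_\theta$ is quadratic in $\theta$ and admissible in Step 1. Hence (10) and (13) give $(P_n-P)[\chi\mathcal Lf]=\tilde O(\varepsilon^2)$. Since $P[\mathcal Lf]=0$, (8) and (14) give
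$$|P[\chi\mathcal Lf]|=|P[(1-\chi)\mathcal Lf]|\lesssim\varepsilon Pa+P[af_{\rm out}]+n^{-10}=\varepsilon Pa+\tau+n^{-10}\lesssim\varepsilon^2 .$$
The term $n^{-10}$ again accounts for the complement of $B_{2R}$.

Thus $n|P_n\mathcal L\log f|\lesssim N$ on our event. By (15) and Cauchy–Schwarz, its complement contributes $o(1)$ to the expectation. So (3) gives $\mathbb E\,\mathrm{df}\lesssim N$. As $\mathrm{df}\ge0$, Markov's inequality gives $\mathrm{df}\lesssim N$ with probability at least $1-1/\Lambda$. ∎

### A.2 Proof of Proposition 3

Write $g=\sum_\beta g_\beta x^\beta$ for the Taylor series at the origin. We begin with a sampling lemma.

**Lemma 1.** *With probability tending to one, the following holds for all $1\le M\le21n$. If $Q$ is the Taylor polynomial of degree $M$ of a linear combination of at most $n/\ell^3$ real exponentials $e^{\theta\cdot x}$, then*
$$\max_i|Q(X_i)|\ge\ell^{-M}2^{-d}\max_\beta|Q_\beta| .$$

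*Proof.* Fix a polynomial $Q$ of degree at most $M$, and let $z$ maximize $|Q|$ on $[-1,1]^d$. The tensor Chebyshev expansion of $Q$ has at most $2^{M+d}$ terms, with coefficients at most $2^M|Q(z)|$ in modulus. Each basis polynomial has monomial coefficients at most $3^M$ in modulus. Hence $\max_\beta|Q_\beta|\le12^M2^d|Q(z)|$.

Let $X\sim N(\mu,I)$ with $|\mu|\le R$, and put $X^t=z+t(X-z)$. For $t\in[1/2,1]$, the Kullback–Leibler divergence of $X^t$ from $X$ is at most $CR^2(1-t)^2$. So for a suitable $\delta=c/R$, their total variation distance is at most $1/4$ whenever $t\in[1-\delta,1]$.

Remez's inequality states that $\sup_{[0,1]}|p|\le(4/|S|)^M\sup_S|p|$ for univariate $p$ of degree at most $M$ and measurable $S\subset[0,1]$. Apply it to $p(t)=Q(X^t)$. For every $X$, we get $|Q(X^t)|\ge(\delta/8)^M|Q(z)|$ on at least half of $[1-\delta,1]$. For some $t$ in this interval, that event therefore has probability at least $1/2$. Passing to $X$, averaging over $\mu\sim\pi_*$, and using $96/\delta\le\ell$ gives
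$$P\big(|Q|\ge\ell^{-M}2^{-d}\max_\beta|Q_\beta|\big)\ge1/4 .$$

To make this uniform, consider the sets
$$\Big\{x:\Big|\sum_{j\le n/\ell^3}a_j\sum_{r\le M}\frac{(\theta_j\cdot x)^r}{r!}\Big|\ge u\Big\}.$$
Membership is decided by two polynomial inequalities of degree at most $M+1$ in $w=O(n/\ell^2)$ real parameters. Such a class has VC dimension $O(w\log(M+2))$ (Goldberg and Jerrum, 1995), which here is $O(n/\ell)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-cn}$, every set in the class of probability at least $1/4$ contains an observation. A union bound over $M$ finishes the proof. ∎

We work on the event of Lemma 1, with all data in $B_R$. Put $r=\ell^4$ and give $F$ the auxiliary Hilbert norm
$$|g|_\circ^2=\sum_\beta g_\beta^2(2r)^{2|\beta|}.$$
For a basis $g^1,\dots,g^k$ of $F$ that is orthonormal in this norm, let $\nu(\beta)=\sum_j(g^j_\beta)^2(2r)^{2|\beta|}$. These are the diagonal entries of an orthogonal projection of rank $k$. So $0\le\nu\le1$ and $\sum_\beta\nu(\beta)=k$.

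**Step 1: extreme degrees carry little mass.** Let $u\in\mathbb C^d$ have all coordinates of modulus $2r$, and let $g\in F$. The function $G(t)=g(tu)$ is a sum of $k$ exponentials, with exponents $\lambda_i$ of modulus at most $B=4Rr\sqrt d$.

For $j\ge k$, consider the Newton interpolant of $\lambda^j$ at $\lambda_1,\dots,\lambda_k$. Its divided differences of order $i$ are at most $\binom jiB^{j-i}$ in modulus. Its coefficients therefore have absolute sum at most $\sum_i\binom jiB^{j-i}(1+B)^i\le(3B)^j$. It follows that
$$|G^{(j)}(0)|\le(3B)^j\max_{i<k}|G^{(i)}(0)| .$$
Now $G^{(j)}(0)/j!$ is the homogeneous part $g^{[j]}$ of degree $j$, evaluated at $u$. Taking $L^2$ norms in $u$ over the torus gives, for $j>2n$,
$$|g^{[j]}|_\circ\le(3B)^j\frac{k!}{j!}\,|g|_\circ\le(3B/\sqrt n)^j|g|_\circ\le2^{-j}|g|_\circ .$$
Hence degrees above $2n$ carry $\nu$-mass at most $1$.

Let $s=\lceil\sqrt\ell\,\rceil$. Degrees below $s$ carry mass at most $(d+1)^s\le\Lambda^2$. If $C_0\ge3$, the degrees in $[s,2n]$ therefore carry mass at least $k/2$.

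**Step 2: choosing a derivative.** Cover $[s,2n]$ by at most $2\ell$ intervals $[m,2m)$ with integer $m\in[s,2n]$. For each $m$, set
$$t=\max\{1,\lfloor m/(2(d+s))\rfloor\}.$$
Every $\beta$ with $|\beta|\ge m$ satisfies $\sum_a\lfloor\beta_a/t\rfloor\ge s$. For $t=1$ this holds because $m\ge s$. Otherwise the sum is at least $m/t-d\ge s$.

Thus $\beta$ dominates, coordinatewise, some multi-index $\sigma=t\sigma'$ with $|\sigma'|=s$. There are at most $d^s\le\Lambda^2$ such multi-indices. By the pigeonhole principle, some pair $(m,\sigma)$ satisfies
$$\nu(\mathcal B)\ge2k\Lambda^{-3},\qquad\text{where }\mathcal B=\{\beta\ge\sigma:\ m\le|\beta|<2m\}.$$

Let $\Pi$ be the projection on the monomials indexed by $\mathcal B$. Its compression to $F$ has $k$ eigenvalues in $[0,1]$, with sum $\nu(\mathcal B)$. So there is a subspace $V\subset F$ with
$$\dim V\ge k\Lambda^{-3},\qquad|\Pi g|_\circ^2\ge\Lambda^{-3}|g|_\circ^2\quad\text{for all }g\in V. \tag{17}$$
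Put $M=10m+\lceil\ell\rceil\le21n$. Since $m\le4(d+s)t$ and $|\sigma|=ts$,
$$M\le C|\sigma|\sqrt\ell. \tag{18}$$

**Step 3: the sample detects this derivative.** Take $g\in V$ with $|g|_\circ=1$, and let $h=\partial^\sigma g/\sigma!\in F$. Its coefficients are $h_\beta=\binom{\beta+\sigma}\sigma g_{\beta+\sigma}$, where the binomial factor lies in $[1,2^{|\beta|+|\sigma|}]$. In particular $|h_\beta|\le r^{-|\beta|}$.

The set $\mathcal B$ has at most $2^{2m+d}$ elements. By (17), some coefficient of $h$ of degree below $2m$ therefore has modulus at least
$$\Lambda^{-2}2^{-d}(4r)^{-2m}\ge\Lambda^{-2}2^{-d}\ell^{-10m}.$$
Let $Q$ be the Taylor polynomial of $h$ of degree $M$. As $2\Lambda^24^d\le\ell^{\ell}$, Lemma 1 gives $\max_i|Q(X_i)|\ge2\ell^{-2M}$.

On $B_R$ we have $\|x\|_1\le\ell^2$, so
$$|h-Q|\le\sum_{j>M}(\ell^2/r)^j\le\ell^{-2M}.$$
Hence $\max_i|h(X_i)|\ge\ell^{-2M}$. The same geometric series shows that $|g|\le2$ on $B_R$. Using the bounds on the weights, then $M\ge\ell$, and finally (18), we obtain
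$$\|\partial^\sigma g\|\ge\frac{e^{-6R^2}\ell^{-2M}}{2\sqrt n}\,\|g\|\ge\ell^{-3M}\|g\|\ge\Lambda^{-C|\sigma|}\|g\|\qquad\text{for all }g\in V. \tag{19}$$

**Step 4: taking roots.** Let $p=\dim V$. For an operator $D$ on $(F,\|\cdot\|)$, let $S_p(D)$ be the product of its $p$ largest singular values. This is the norm of the $p$-th exterior power of $D$, so it is submultiplicative. By (19),
$$\prod_aS_p(\partial_a)^{\sigma_a}\ge S_p(\partial^\sigma)\ge\Lambda^{-Cp|\sigma|}.$$
Some coordinate $a$ thus has $S_p(\partial_a)\ge\Lambda^{-Cp}$. The arithmetic–geometric mean inequality and (17) give
$$\|\partial_a\|_{\rm HS}^2\ge p\,S_p(\partial_a)^{2/p}\ge k\Lambda^{-2C-3}.$$
Taking $C_0=2C+3$ proves the proposition. ∎
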